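# Data-Driven Optimal Tracking with Lipschitz Dynamics: Upper and Lower Bounds on the Number of Noise-Free Experiments

Claude

*Autonomous unpublished manuscript*

***Abstract*—This note studies finite-horizon optimal tracking for an unknown discrete-time system with $n$ states and $m$ inputs, whose dynamics are only locally Lipschitz and whose state is measured exactly. An iterative method is proposed that uses at most $n+m+2$ experiments per iteration, all from the same initial state. Given Lipschitz bounds for the dynamics and the cost, it reaches a Goldstein $(\delta,\varepsilon)$-stationary control sequence from any initial guess, with any prescribed confidence. The expected number of experiments is $O\big((n+m)(1+\Delta/(\delta\varepsilon))L^2/\varepsilon^2\big)$, where $L\ge\varepsilon$ is the Lipschitz bound of the cost and $\Delta$ bounds the initial optimality gap. For given $L$ and $\Delta$, this bound does not depend on the horizon. It is shown to be optimal up to an absolute constant when $\varepsilon$ is small, $n$ is at least logarithmic in $(n+m)L/\varepsilon$, and the horizon is polynomially long.**

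***Index Terms*—Data-driven control, optimal tracking, nonsmooth optimization, sample complexity.**

## I. Introduction

When a model of the plant is missing, an optimal control sequence has to be learned from experiments. Two questions then arise: how regular must the plant be, and how many experiments are needed?

For smooth plants, iterative linear quadratic (LQ) control [1] is a standard tool, and its convergence with a known model is analyzed in [2]. Data-driven versions fit local linear models to perturbed trajectories [3], with polynomial sample bounds for $C^2$ dynamics and noisy measurements in [4]. Our starting point is the method of Possieri, Incremona, Calafiore and Ferrara [5], which fits quadratic Q-factors. Their main result [5, Thm. 3] states local convergence for $C^2$ dynamics. It uses at least $\frac12(n+m+1)(n+m+2)$ experiments per iteration, perturbs the initial state, and gives no bound on the total number of experiments.

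Saturations, dead zones and compliant contacts are not smooth. Randomized smoothing of the dynamics has been combined with iterative LQ methods to handle such effects [6], [7]. Worst-case guarantees for general Lipschitz problems come instead from black-box optimization and concern Goldstein stationarity [8]. With exact gradients, on the order of $\Delta L^2/(\delta\varepsilon^3)$ evaluations suffice [9]–[12], and a matching lower bound is given in [13]. With function values only, the best bound known to us is larger by the number of variables [14]; see [15], [16] for lower bounds with noisy scalar evaluations. For a horizon $N$, this amounts to $O(Nm\,\Delta L^2/(\delta\varepsilon^3))$ experiments.

In contrast with [5], we require only locally Lipschitz dynamics, use $n+m+2$ experiments per iteration, and never move the initial state. Our guarantee holds from every initial guess (Theorem 2), and local convergence to isolated solutions follows (Corollary 1). In contrast with [14], we exploit the measured states and replace the factor $Nm$ by $n+m$. Finally, for small $\varepsilon$, long horizons and at least logarithmic state dimension, no method improves on our bound by more than an absolute constant (Theorem 3). Unlike those in [13], [15], [16], this lower bound applies to methods that observe the entire state trajectory and use feedback during an experiment. All our results assume exact measurements.

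The main difficulty is that a Lipschitz plant may be nondifferentiable along every trajectory that can be generated. We overcome it with a finite-sample counterpart of the chain rule of Ambrosio and Dal Maso [17], based on a square-function estimate of Dorronsoro's type [18] and on Douglas' factorization argument [19]. The outer loop is that of [9]–[11], adapted to inexact gradients. The lower bound builds on the function of Nemirovski and Yudin [20] and on the zero-chain technique of [21].

## II. Gradient approximation for Lipschitz systems

### A. Nonsmooth finite-horizon tracking problem

Consider the system

$$\xi_{k+1}=f_k(\xi_k,\nu_k),\qquad k=0,\dots,N-1,\tag{1}$$

where $\xi_k\in\mathbb R^n$, $\nu_k\in\mathbb R^m$, $\xi_0$ is fixed, and the maps $f_k$ are unknown and locally Lipschitz. Let $d=n+m$, $D=Nm$, and $\nu=\mathrm{col}(\nu_0,\dots,\nu_{N-1})\in\mathbb R^D$. Write $\xi_k(\nu)$ for the resulting states and $\eta_k(\nu)=\mathrm{col}(\xi_k(\nu),\nu_k)$. With $\|x\|_W^2=x^\top Wx$, the cost is that of [5]:

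$$\Phi(\nu)=\sum_{k=0}^{N}\|\xi_k(\nu)-\xi_k^\diamond\|^2_{W_k}+\sum_{k=0}^{N-1}\|\nu_k\|^2_{R_k},\tag{2}$$

where $W_k\succeq0$, $R_k\succ0$ and $\xi_k^\diamond$ are given. An *experiment* applies one sequence $\nu$ and returns all the states $\xi_k(\nu)$.

Let $\mathbb B(\nu,\delta)$ be the closed Euclidean ball and $\partial\Phi$ the Clarke subdifferential. The set $\partial\Phi(\nu)$ is the convex hull of the limits of gradients at points tending to $\nu$, where any null set of points may be discarded [22, Thm. 2.5.1]. The map $\partial\Phi$ is upper semicontinuous. Define the compact convex set

$$\partial_\delta\Phi(\nu)=\mathrm{conv}\bigcup_{\nu'\in\mathbb B(\nu,\delta)}\partial\Phi(\nu').$$

The sequence $\nu$ is *$(\delta,\varepsilon)$-stationary* if $\partial_\delta\Phi(\nu)$ contains a vector of norm at most $\varepsilon$. It is *stationary* if $0\in\partial\Phi(\nu)$.

Given an initial guess $\nu^\circ$ and $\delta>0$, let $\mathcal S=\{\nu:\Phi(\nu)\le\Phi(\nu^\circ)\}$ and $\mathcal U=\mathcal S+\mathbb B(0,\delta)$.

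**Assumption 1** (Known bounds). *Constants $\Delta,L>0$ and $\ell\ge1$ are known such that $\Phi(\nu^\circ)-\min\Phi\le\Delta$, $\Phi$ is $L$-Lipschitz on $\mathbb B(\nu,\delta)$ for each $\nu\in\mathcal S$, and each $f_k$ is $\ell$-Lipschitz on $\eta_k(\mathcal U)$.*

Such constants always exist, since $R_k\succ0$ makes $\mathcal U$ compact. By *design data* we mean $n,m,N,\delta,\Delta,L,\ell,\Phi(\nu^\circ)$, the weights, and the reference.

### B. Approximation of the gradient

Algorithm 1 runs a backward regression as in [5], but fits only the linear part of each Q-factor. The regression is regularized, and the amplitude of the perturbations is random.

---

**Algorithm 1** Data-driven approximation of the gradient

**Input:** center $y\in\mathbb R^D$, parameters $\rho,\lambda,U>0$ and $\bar h\in(0,\rho]$

**Output:** a gradient estimate $\hat g$

1. Draw, independently and uniformly, $\bar\nu$ in $\mathbb B(y,\rho)$, $t$ in $[0,U]$, and $w^{(1)},\dots,w^{(d)}$ on the unit sphere of $\mathbb R^D$. Let $h=\bar he^{-t}$.
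2. Run the $d+1$ experiments $\bar\nu$ and $\bar\nu+hw^{(i)}$. Let $\bar\xi_k=\xi_k(\bar\nu)$.
3. Let $Z_k$ and $Y_k$ have $i$-th columns $(\eta_k(\bar\nu+hw^{(i)})-\eta_k(\bar\nu))/h$ and $(\xi_{k+1}(\bar\nu+hw^{(i)})-\bar\xi_{k+1})/h$, respectively.
4. Let $\hat p_N=2W_N(\bar\xi_N-\xi_N^\diamond)$. For $k=N-1,\dots,0$, let
$$\hat\Psi_k=\operatorname*{argmin}_{\Psi}\ \|Z_k^\top\Psi-Y_k^\top\hat p_{k+1}\|^2+\lambda^2\|\Psi\|^2,$$
$$\mathrm{col}(\hat p_k,\tilde g_k)=\hat\Psi_k+2\,\mathrm{col}\big(W_k(\bar\xi_k-\xi_k^\diamond),R_k\bar\nu_k\big).$$
5. Return the projection $\hat g$ of $\tilde g=\mathrm{col}(\tilde g_0,\dots,\tilde g_{N-1})$ onto $\mathbb B(0,L)$.

---

Throughout this subsection, suppose that

$$\mathbb B(y,3\rho)\subset\mathbb B(\nu,\delta)\quad\text{for some }\nu\in\mathcal S.\tag{3}$$

By induction on $k$, the map $X=\mathrm{col}(\xi_1,\dots,\xi_N)$ is Lipschitz on $\mathcal U$, with a constant $\Lambda$ depending only on $\ell$ and $N$. Let $J$ and $\bar g$ be the averages over $\mathbb B(\bar\nu,h)$ of the Jacobian of $X$ and of $\nabla\Phi$. For $w$ uniform on the unit sphere, define

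$$e(w)=\frac{X(\bar\nu+hw)-X(\bar\nu)}{h}-Jw,\qquad \zeta(\bar\nu,h)^2=\mathbb E_w\|e(w)\|^2.$$

The next lemma shows that $X$ is nearly affine at a random position and scale.

**Lemma 1** (Affine approximation at a random scale). *Under Assumption 1 and (3), $\mathbb E[\zeta^2]\le16\cdot3^DD\Lambda^2/U$.*

*Proof.* Replace $X$ by $\varphi\cdot(X-X(y))$, where $\varphi:\mathbb R^D\to[0,1]$ is $\rho^{-1}$-Lipschitz, equals $1$ on $\mathbb B(y,2\rho)$, and vanishes outside $\mathbb B(y,3\rho)$. The new map is $4\Lambda$-Lipschitz on $\mathbb R^D$, and $\zeta$ is unchanged for $\bar\nu\in\mathbb B(y,\rho)$ and $h\le\rho$.

By the divergence theorem, $J=\frac Dh\mathbb E_w[(X(\bar\nu+hw)-X(\bar\nu))w^\top]$. Since $\mathbb E[ww^\top]=I/D$, the function $Jw$ is the orthogonal projection of the difference quotient onto the linear functions of $w$. This projection commutes with the Fourier transform in $\bar\nu$. Hence, by Plancherel's identity,

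$$\int\zeta(\bar\nu,h)^2\,\mathrm d\bar\nu=\int\|\hat X(\theta)\|^2\,\pi_h(\theta)\,\mathrm d\theta,$$

where $\pi_h(\theta)$ is the squared $L^2$ distance of $w\mapsto(e^{\mathrm ih\theta^\top w}-1)/h$ from the linear functions. Comparison with $0$ and with $\mathrm i\theta^\top w$ gives $\pi_h(\theta)\le\min\{4/h^2,h^2\|\theta\|^4/4\}$. Therefore $\int_0^\infty\pi_h(\theta)\,\mathrm dh/h\le\|\theta\|^2$, and

$$\int_0^\infty\!\!\int\zeta^2\,\mathrm d\bar\nu\,\frac{\mathrm dh}h\le\int\Big\|\frac{\partial X}{\partial\nu}\Big\|_F^2\,\mathrm d\nu\le16D\Lambda^2\operatorname{vol}\mathbb B(y,3\rho).$$

The density of $(\bar\nu,h)$ is at most $1/(Uh\operatorname{vol}\mathbb B(y,\rho))$, which proves the claim. □

We can now show that $d+1$ experiments give any desired accuracy, without any controllability assumption.

**Theorem 1** (Estimation of the gradient). *Let Assumption 1 and (3) hold, and let $\omega\in(0,1)$. There exist $\lambda,\bar h,U$, depending only on $\omega$, $\rho$ and the design data, such that $\mathbb P(\|\hat g-\bar g\|>\omega)\le\omega$.*

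*Proof.* Below, $C$ denotes constants that depend only on the design data. Let $J_k$ be the block of $J$ corresponding to $\xi_k$, with $J_0=0$. Define $I_k$ by $I_k\nu=\nu_k$, and let $G_k=\mathrm{col}(J_k,I_k)$.

*Step 1: an approximate chain rule.* Fix $\bar\nu$, $h$ and a unit vector $a$. The reflection $w'=w-2(a^\top w)a$ is also uniform on the sphere, and

$$\|\xi_{k+1}(\bar\nu+hw)-\xi_{k+1}(\bar\nu+hw')\|\le\ell\,\|\eta_k(\bar\nu+hw)-\eta_k(\bar\nu+hw')\|.$$

Divide by $h$ and take $L^2$ norms in $w$. Since $\mathbb E(a^\top w)^2=1/D$,

$$\tfrac2{\sqrt D}\|J_{k+1}a\|-2\zeta\le\ell\big(\tfrac2{\sqrt D}\|G_ka\|+2\zeta\big).$$

Thus $\|J_{k+1}a\|\le\ell(\|G_ka\|+2\sqrt D\zeta\|a\|)$ for all $a\in\mathbb R^D$. The linear map $\mathrm{col}(G_ka,2\sqrt D\zeta a)\mapsto J_{k+1}a$ is then well defined and has norm at most $2\ell$. Extending it by zero on the orthogonal complement of its domain gives a matrix $F_k$ such that

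$$\|F_k\|\le2\ell,\qquad\|J_{k+1}-F_kG_k\|\le4\ell\sqrt D\,\zeta.\tag{4}$$

*Step 2: a favorable event.* Let $V=[w^{(1)}\cdots w^{(d)}]$. The row space of $G_k$ has dimension at most $d$ and is independent of $V$, so $V^\top$ is almost surely injective on it. By rotational invariance, the law of the least singular value of this restriction depends only on the dimensions involved. Hence there is $\tau\in(0,1]$, depending only on $\omega,d,D,N$, such that with probability at least $1-\omega/2$,

$$\|V^\top a\|\ge\tau\|a\|\quad\text{for all $k$ and all $a$ in the row space of }G_k.\tag{5}$$

By Markov's inequality, with probability at least $1-(d+1)\mathbb E[\zeta^2]/\lambda^2$,

$$\zeta\le\lambda,\qquad\sum_{i=1}^d\|e(w^{(i)})\|^2\le\lambda^2.\tag{6}$$

Assume (5) and (6) from now on.

*Step 3: the regression.* By (6), $\|Z_k-G_kV\|_F\le\lambda$ and $\|Y_k-J_{k+1}V\|_F\le\lambda$. With (4), this gives $\|F_kZ_k-Y_k\|_F\le C\lambda$.

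We have $\hat\Psi_k=\hat F_k^\top\hat p_{k+1}$, where $\hat F_k$ minimizes $\|FZ_k-Y_k\|_F^2+\lambda^2\|F\|_F^2$. Comparison with $F=F_k$ yields $\|\hat F_k\|\le C$ and $\|\hat F_kZ_k-Y_k\|_F\le C\lambda$. Consequently $\|(\hat F_k-F_k)G_kV\|_F\le C\lambda$. Applying (5) to the rows of $(\hat F_k-F_k)G_k$, and then (4), we obtain

$$\|J_{k+1}-\hat F_kG_k\|\le C\lambda/\tau.$$

Let $\hat J_0=0$ and $\hat J_{k+1}=\hat F_k\,\mathrm{col}(\hat J_k,I_k)$. By induction, $\|\hat J_k-J_k\|\le C\lambda/\tau$ for all $k$.

*Step 4: the gradient.* Summing the identities $\hat J_{k+1}^\top\hat p_{k+1}=[\hat J_k^\top\ \ I_k^\top]\hat\Psi_k$ over $k$ gives

$$\tilde g=2\sum_{k=0}^N\hat J_k^\top W_k(\bar\xi_k-\xi_k^\diamond)+2\sum_{k=0}^{N-1}I_k^\top R_k\bar\nu_k.$$

Differentiate (2) wherever $X$ is differentiable and average over $\mathbb B(\bar\nu,h)$. This shows that $\bar g$ is within $Ch$ of the same expression with $J_k$ in place of $\hat J_k$. Moreover, $\|W_k(\bar\xi_k-\xi_k^\diamond)\|^2\le\|W_k\|(\Phi(\nu^\circ)+\delta L)$ and $\|\bar g\|\le L$. Therefore

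$$\|\hat g-\bar g\|\le\|\tilde g-\bar g\|\le C(\lambda/\tau+\bar h).$$

Choose $\lambda$ and $\bar h$ so that the right-hand side is at most $\omega$. Then, by Lemma 1, choose $U$ so that (6) fails with probability at most $\omega/2$. □

## III. Data-driven iterative control

We now insert Algorithm 1 into the descent scheme of [9]–[11]. Given $\varepsilon\in(0,L]$ and $\beta\in(0,1)$, let

$$\mathcal N=257\Big(1+\frac{16\Delta}{\delta\varepsilon}\Big)\frac{L^2}{\varepsilon^2},\qquad\rho=\frac{\delta\varepsilon}{128L},\qquad\omega=\min\Big\{\frac{\varepsilon}{16(1+2L)},\frac\beta{\mathcal N}\Big\}.$$

Let $\mathrm{Grad}(y)$ denote a call to Algorithm 1 with fresh randomness and the parameters given by Theorem 1.

---

**Algorithm 2** Data-driven iterative control

**Input:** initial guess $\nu^\circ$, design data, $\varepsilon$, $\beta$

**Output:** a control sequence $\nu$

1. Let $\nu=\nu^\circ$, measure $\Phi(\nu)$, and let $g=\mathrm{Grad}(\nu)$.
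2. **While** $\|g\|>\varepsilon/2$:
   - let $\nu^+=\nu-\frac\delta2g/\|g\|$ and measure $\Phi(\nu^+)$;
   - **if** $\Phi(\nu^+)\le\Phi(\nu)-\delta\varepsilon/16$, set $\nu\leftarrow\nu^+$ and $g\leftarrow\mathrm{Grad}(\nu)$;
   - **else** draw $y$ uniformly on the segment $[\nu,\nu^+]$, let $\hat g=\mathrm{Grad}(y)$, and replace $g$ by the point of least norm on $[g,\hat g]$.
3. Return $\nu$.

---

The following theorem bounds the total number of experiments.

**Theorem 2** (Global convergence and sample complexity). *Let Assumption 1 hold, $\varepsilon\in(0,L]$ and $\beta\in(0,1)$. Algorithm 2 performs $n+m+2$ experiments per iteration, all from $\xi_0$, and the cost of its iterates never increases. It stops almost surely, after an expected number of experiments not exceeding*

$$1+257\,(n+m+2)\Big(1+\frac{16\Delta}{\delta\varepsilon}\Big)\frac{L^2}{\varepsilon^2}.\tag{7}$$

*Its output is $(\delta,\varepsilon)$-stationary with probability at least $1-\beta$.*

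*Proof.* The iterates remain in $\mathcal S$ and $3\rho\le\delta/2$, so (3) holds at every call. Also, $\|g\|\le L$ throughout. Call a *phase* the period spent at one value of $\nu$. There are at most $1+16\Delta/(\delta\varepsilon)$ phases.

Condition on the history up to a rejected step, and let $q=g/\|g\|$. The vector $\bar g$ of the next call has mean $\mathbb E\nabla\Phi(y+o)$. Here $o$ is independent of $y$, has a density, and satisfies $\|o\|\le2\rho$. Integrating along the segment and using Fubini's theorem,

$$\mathbb E[q^\top\bar g]=\frac2\delta\,\mathbb E[\Phi(\nu+o)-\Phi(\nu^++o)]\le\frac2\delta\Big(\frac{\delta\varepsilon}{16}+4L\rho\Big)=\frac{3\varepsilon}{16}.$$

Theorem 1 gives $\mathbb E\|\hat g-\bar g\|\le(1+2L)\omega\le\varepsilon/16$. Hence $\mathbb E[g^\top\hat g]\le\varepsilon\|g\|/4\le\|g\|^2/2$. For $\theta=\|g\|^2/(8L^2)$, it follows that

$$\mathbb E\|g+\theta(\hat g-g)\|^2\le(1-\theta)\|g\|^2+4\theta^2L^2=\|g\|^2-\frac{\|g\|^4}{16L^2}.$$

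Let $g_0,g_1,\dots$ be the values of $g$ in one phase, and let $\mathcal E_t$ be the event that steps $0,\dots,t$ of that phase are all tried and rejected. By Jensen's inequality, $a_t=\mathbb E[\|g_t\|^2\mathbf 1_{\mathcal E_t}]$ satisfies $a_{t+1}\le a_t-a_t^2/(16L^2)$. Since $a_0\le L^2$, we get $a_t\le16L^2/(t+16)$. Thus, for $t_0=\lfloor128L^2/\varepsilon^2\rfloor$,

$$\mathbb P(\mathcal E_{t_0})\le4a_{t_0}/\varepsilon^2\le\tfrac12.$$

The same argument applies conditionally from any step of the phase, so the expected number of rejections is at most $2t_0$. Each phase therefore makes at most $257L^2/\varepsilon^2$ calls in expectation, and the whole run at most $\mathcal N$. A call costs $d+1$ experiments and is followed by at most one test, which proves (7).

By Theorem 1, the probability that some call has error larger than $\omega$ is at most $\omega\mathcal N\le\beta$. Suppose that none does. The final $g$ is a convex combination of the estimates of the last phase. The corresponding vectors $\bar g$ are averages of $\nabla\Phi$ over subsets of $\mathbb B(\nu,\delta)$, so they lie in $\partial_\delta\Phi(\nu)$. Hence this set contains a vector of norm at most $\varepsilon/2+\omega\le\varepsilon$. □

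Shrinking the tolerances gives convergence to exact solutions.

**Corollary 1** (Convergence to local minima). *Let Assumption 1 hold and $\varepsilon\in(0,L]$. For $j=1,2,\dots$, let $\nu^{(j)}$ be the output of Algorithm 2 started at $\nu^{(j-1)}$, with $\nu^{(0)}=\nu^\circ$ and $(\delta,\varepsilon,\beta)$ replaced by $2^{-j}(\delta,\varepsilon,1)$.*

*(i) The sequence $\nu^{(j)}$ is bounded, and almost surely all its accumulation points are stationary.*

*(ii) Let $\nu^\star$ be a strict local minimizer that is an isolated stationary point. If $\delta$ and $\|\nu^\circ-\nu^\star\|$ are small enough, then $\nu^{(j)}\to\nu^\star$ almost surely.*

*Proof.* All iterates lie in $\mathcal S$, and Assumption 1 remains valid in every run. By the Borel–Cantelli lemma, almost surely all but finitely many $\nu^{(j)}$ are $(2^{-j}\delta,2^{-j}\varepsilon)$-stationary. Since $\partial\Phi$ is upper semicontinuous with compact convex values, (i) follows.

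For (ii), take $r>0$ such that $\nu^\star$ is the only stationary point and the only minimizer in $\mathbb B(\nu^\star,2r)$. Let $\delta\le r$. Let $\nu^\circ\in\mathbb B(\nu^\star,r)$ have cost below the minimum of $\Phi$ on the shell $r\le\|\nu-\nu^\star\|\le2r$. The iterates cannot enter this shell, and their steps are too short to cross it. The claim now follows from (i). □

*Remark 1* (Relation with [5, Thm. 3]). For $C^2$ dynamics, the hypothesis in (ii) holds at every local minimizer with nonsingular Hessian, which is the setting of the Newton–Kantorovich argument in [5]. Local convergence is thus retained, with a different algorithm, weaker regularity and fewer experiments per iteration. We do not claim a Newton-type local rate, and Algorithm 2 does not return a feedback policy. △

*Remark 2* (Horizon and precision). The constants $L$ and $\Delta$ may grow with $N$, as they do in the bound obtained from [14]. Otherwise, $N$, $\ell$ and $\beta$ do not enter (7), but they do affect the tuning of Algorithm 1. The amplitudes $h$ allowed by our proof can be doubly exponentially small in $Nm$, so the analysis relies on exact measurements. △

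## IV. Lower bound on the number of experiments

In this section, a *method* is any randomized procedure that chooses initial states and inputs as measurable functions of all previous observations, including those of the current experiment.

**Theorem 3** (Optimality of the sample complexity). *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$C\le\frac\Delta{\delta\varepsilon}\le\frac{L^2}{\varepsilon^2},\qquad n\ge C\ln\frac{(n+m)L}\varepsilon,\qquad N\ge C(n+m)^2\Big(\frac L\varepsilon\Big)^{24}.\tag{8}$$

*Then there is a family of problems (1), (2), with common design data, satisfying Assumption 1 with $\nu^\circ=0$ and $\ell=CL^2/\varepsilon^2$, for which the following holds. Every method that performs at most*

$$c\,(n+m)\frac{\Delta L^2}{\delta\varepsilon^3}$$

*experiments returns, on some member of the family, a $(\delta,\varepsilon)$-stationary sequence with probability at most $1/4$.*

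For fixed $\delta,L,\Delta$, the first condition in (8) holds for all small $\varepsilon$. Algorithm 2 with $\beta=1/4$, interrupted after four times (7), succeeds with probability at least $1/2$. Under (8), and with $\ell$ as above, the worst-case number of experiments is therefore $\Theta((n+m)\Delta L^2/(\delta\varepsilon^3))$.

The idea is to hide many directions at unknown times. The state shows no trace of one direction until the previous one has been learned, and learning each takes on the order of $n+m$ experiments. The symbols introduced below are local to this section.

### A. A family of hard costs

Rescale inputs and states by a common factor, and the cost by another. This preserves $\ell$, $L/\varepsilon$ and $\Delta/(\delta\varepsilon)$, so we may assume $\delta=1/4$ and $L=60$. Set

$$K=\lfloor(480\varepsilon)^{-2}\rfloor,\quad\alpha=K^{-1/2},\quad M=\min\{K,\lfloor\Delta/(2\alpha)\rfloor\},\quad T=KM,\quad\gamma=\alpha/K,$$

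$$p=\lfloor n/4\rfloor,\quad s=p+m,\quad S=\lfloor s/16\rfloor,\quad Q=TS,$$

$$r=\frac{\varepsilon^2}{2\Delta+20},\qquad\varrho=\frac{100}r,\qquad B=\Big\lceil\frac{128\,QT\varrho^2}{\gamma^2}\Big\rceil.$$

For large $C$, (8) gives $K,M,S\ge1$, $480\varepsilon\le\alpha\le960\varepsilon$, and $Q-1\ge c(n+m)\Delta L^2/(\delta\varepsilon^3)$.

A *slot* consists of $p+1$ consecutive time steps. Its vector, in $\mathbb R^s$, collects the first input component of each of the first $p$ steps and the whole input of the last step. A *block* consists of $B$ slots. A *stage* consists of $K$ blocks followed by one more slot, called its *key*.

The horizon consists of one initial step, $M$ stages, possibly some idle steps, and one final step. This fits within (8), because $T=O(\varepsilon^{-4})$ and $\varrho,\gamma^{-1}=O(\varepsilon^{-3})$. Block $i\in\{1,\dots,T\}$ belongs to stage $j(i)=\lceil i/K\rceil$.

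Let $b=(b_1,b_2,\dots)$ list the slot vectors, so that $b$ is a subvector of $\nu$. With $x_+=\max\{x,0\}$, define the *clipped* vectors

$$\tilde b_\tau=\min\{1,(2-E_\tau/\varrho)_+\}\,b_\tau,\qquad E_\tau=\|(b_1,\dots,b_\tau)\|.$$

Then $\tilde b=b$ if $\|b\|\le\varrho$, and $\|\tilde b\|\le2\varrho$ always. The map $b\mapsto\tilde b$ is $3$-Lipschitz. Indeed, each scalar factor is $\varrho^{-1}$-Lipschitz, and the slots where it is nonzero have total norm at most $2\varrho$.

The hidden parameters are a position $\sigma_i\in\{1,\dots,B\}$ and a unit vector $v_i\in\mathbb R^s$ for each block, and a unit vector $w_j\in\mathbb R^p$ for each stage. Let $\tilde b^{\,i}$ be the clipped vector at position $\sigma_i$ of block $i$. Let $a_j$ consist of the first $p$ entries of the clipped key of stage $j$. Define

$$y_i=v_i^\top\tilde b^{\,i}-\tfrac12\|\tilde b^{\,i}\|,\qquad z_j=w_j^\top a_j-\tfrac12\|a_j\|,\qquad c_j=w_j^\top a_j/\|a_j\|,$$

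$$u_j=\min\{\|a_j\|,4(-z_j)_+\},\qquad\mu_j=\min_{l<j}(z_l)_+,\qquad t_j=\min\{\alpha u_j,\mu_j\},$$

$$e_j=\min\{(z_j)_+,1\}-3u_j,\qquad G_j=(2+c_j)t_j,\qquad\Gamma_j=\sum_{l<j}G_l,$$

with $\mu_1=+\infty$ and $0/0=0$. If $t_j>0$, then $j$ is the first index with $z_j\le0$. Thus *at most one $t_j$ is nonzero*. Finally, let

$$h_i=y_i+i\gamma+(z_{j(i)})_++\Gamma_{j(i)}\quad(i\le T),\qquad h_{T+1}=(T+1)\gamma+\Gamma_{M+1},$$

$$H(\tilde b)=\alpha\sum_{j=1}^Me_j+\min_{i\le T+1}h_i,\qquad\Phi(\nu)=2\Delta+1-H(\tilde b)+r\|\nu\|^2.\tag{9}$$

**Lemma 2** (Absence of stationary points). *The cost (9) satisfies the bounds involving $\Delta$ and $L$ in Assumption 1, with $\nu^\circ=0$. No $\nu$ with $z_M\le0$ is $(\delta,\varepsilon)$-stationary.*

*Proof.* *Step 1: bounds on $H$.* As functions of $\tilde b$, $y_i$ and $z_j$ are $\frac32$-Lipschitz, $u_j$ and $t_j$ are $6$-Lipschitz, and $e_j$ is $20$-Lipschitz in $a_j$. Since $t_j\|\nabla c_j\|\le1$, each $G_j$ is $19$-Lipschitz. So is $\Gamma_j$, which equals $\max_{l<j}G_l$ for $j>1$. As $\alpha\sqrt M\le1$, the function $H$ is $50$-Lipschitz.

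We have $H(0)=\gamma$ and $\alpha e_j+G_j\le\alpha$. Using $h_{T+1}$,

$$H-H(0)\le\alpha M+T\gamma=2\alpha M\le\Delta,\qquad H\le2\Delta.$$

Hence $\Phi(0)-\min\Phi\le\Delta$. On $\mathcal S$ we have $r\|\nu\|\le\sqrt{r\Delta}\le\varepsilon$. So there is no clipping on $\mathcal U$, and $\|\nabla\Phi\|\le50+2\varepsilon+r\le60$ almost everywhere there.

All ingredients of $H$ other than the constants $1$ and $i\gamma$ are positively homogeneous, and $H$ is nondecreasing in those constants. Thus $H(\theta\tilde b)\le\theta H(\tilde b)$ for $\theta\ge1$, and almost everywhere

$$\nabla H(\tilde b)^\top\tilde b\le H(\tilde b)\le2\Delta.\tag{10}$$

*Step 2: a common ascent direction.* Fix an argument of $H$ with $z_M\le0$, and let $j$ be the first index with $z_j\le1/2$ there. On the open ball of radius $1/3$ around this point, $z_l>0$ for $l<j$, and $z_j<1$.

Let $q$ have component $41\alpha v_i$ at $\tilde b^{\,i}$ for each block $i$ of stage $j$, component $41\alpha w_l$ at $a_l$ for $l<j$, component $w_j$ at $a_j$, and zeros elsewhere. Then $\|q\|^2\le2\cdot41^2+1<60^2$. A prime will denote the right derivative along $q$ at a point of the ball with $z_j\ne0$; this excludes only a null set.

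For a unit vector $v$, the function $v^\top a-\frac12\|a\|$ has derivative at least $1/2$ along $v$. Hence all $y_i'$ and $z_l'$ are nonnegative. Moreover, $e_l'\ge0$ for $l\ne j$, $G_l=0$ for $l<j$, and $G_l'\ge0$ for $l>j$. We claim that $(\alpha e_j+h_i)'\ge\alpha/2$ for every $i\le T+1$.

If $j(i)<j$, then $(z_{j(i)})_+'\ge41\alpha/2$. If $j(i)=j$, then $y_i'\ge41\alpha/2$. In both cases the claim follows from $e_j'\ge-20$.

Every remaining $h_i$ contains $G_j$, and its other terms are nondecreasing along $q$. It thus suffices to consider $F=\alpha e_j+G_j$. If $z_j>0$, then $F=\alpha z_j$ and $F'\ge\alpha/2$. If $z_j<0$, then $c_j<1/2$, $c_j'\ge0$, and

$$F=\min\Big\{\alpha\max\big\{w_j^\top a_j-\|a_j\|,\ 4z_j(1-c_j)\big\},\ \ (2+c_j)\mu_j-3\alpha u_j\Big\}.$$

The two entries of the maximum have derivatives $1-c_j\ge1/2$ and $4z_j'(1-c_j)-4z_jc_j'\ge1$. The last entry is absent if $j=1$; otherwise its derivative is at least $41\alpha/2-18\alpha$. This proves the claim.

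Consequently, almost everywhere on the ball,

$$\nabla H^\top q/\|q\|\ge\alpha/120\ge4\varepsilon.\tag{11}$$

*Step 3: conclusion.* Let $\nu$ satisfy $z_M\le0$. It suffices to find a unit direction along which the derivative of $\Phi$ is bounded below by a constant larger than $\varepsilon$, almost everywhere within distance $1/3$ of $\nu$. There is no clipping in the first two cases below.

- If $\|\nu\|\le\varepsilon/r$, take $-q/\|q\|$. By (11), the derivative is at least $4\varepsilon-2\varepsilon-r>\varepsilon$.
- If $\varepsilon/r<\|\nu\|\le\varrho-1$, take $\nu/\|\nu\|$. By (10) and the Lipschitz bound on $H$, the derivative is at least
$$2r\|\nu\|-r-\frac{2\Delta+17}{\|\nu\|}\ge2\varepsilon-\frac{r(2\Delta+18)}{\varepsilon}>\varepsilon.$$
- If $\|\nu\|>\varrho-1$, take $\nu/\|\nu\|$ again. The derivative is at least $2r\|\nu\|-r-150\ge50-3r>\varepsilon$. □

### B. Realization as a tracking problem

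The state holds a buffer in $\mathbb R^p$, a vector $x\in\mathbb R^p$, and scalars $E,\iota,\mu,A,P,\tilde P$. These occupy $2p+6\le n$ coordinates, and the others stay at zero. The map $f_0$ is identically zero, so the initial state is irrelevant.

During a slot, the buffer stores the first $p$ entries of the slot vector. At the last step of the slot, $E$ is updated to $E_\tau$, and the clipped vector is a function of the current state and input. The following updates are also made, with the right-hand sides evaluated before any assignment.

- At position $\sigma_i$ of block $i$:
$$\tilde P\leftarrow\min\{\tilde P,\ y_i+i\gamma+\Gamma_{j(i)}\}.$$
- At the key of stage $j$:
$$A\leftarrow A+\alpha e_j,\qquad x\leftarrow x+t_ja_j/\|a_j\|,\qquad\iota\leftarrow\iota+jt_j,$$
$$\mu\leftarrow\min\{\mu,(z_j)_+\},\qquad P,\tilde P\leftarrow\min\{P,\ \tilde P+(z_j)_+\}.$$

In block $1$ and at key $1$, the first argument of each of these minima is omitted.

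The quantity $\Gamma_j$ is not stored. Since at most one $t_l$ is nonzero, $(x,\iota)$ lies on one of the cones $\{\iota=l\|x\|\}$, $l=1,\dots,M$, and on that cone $\Gamma_j=2\|x\|+w_l^\top x$. Points on two distinct cones satisfy $\|x\|\le|\iota-\iota'|+M\|x-x'\|$. This decoding map is therefore $O(M)$-Lipschitz on the union of the cones, and it extends to the whole space with the same constant.

Since $(z_j)_+\ge0$, induction shows that $P=\min_{i\le jK}h_i$ after key $j$. Thus $H=A+\min\{P,h_{T+1}\}$ can be computed at the final step. That step writes $\sqrt{\max\{1,2\Delta+1-H\}}$ in the first state coordinate.

Take a zero reference, $R_k=rI$, $W_N=\mathrm{diag}(1,0,\dots,0)$, and $W_k=0$ for $k<N$. The cost (2) then equals (9). All the maps $f_k$ are globally $O(M)$-Lipschitz. For the update of $x$, this follows from $0\le t_j\le\|a_j\|$, using $\mu_+$ in place of $\mu$ at unreachable states. Since $M\le L^2/\varepsilon^2$, Assumption 1 holds with design data independent of the hidden parameters.

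### C. Information revealed by the experiments

We use concentration on the sphere [23, Thm. 5.1.4]. It gives an absolute $c_0>0$ such that a $1$-Lipschitz function of a uniform unit vector in $\mathbb R^k$ exceeds its mean by more than $1/4$ with probability at most $2e^{-c_0k}$.

*Proof of Theorem 3.* Draw all hidden parameters independently and uniformly, and fix the random seed of a method that uses at most $Q-1$ experiments. Pad its run to exactly $Q-1$ experiments, and append one that applies the returned sequence. Divide these $Q$ experiments into $T$ consecutive *epochs* of length $S$.

*Step 1: a reference run.* In epoch $i$, let the method interact with a modified plant in which:

- the blocks after block $i$ leave $\tilde P$ unchanged;
- the keys $l\ge j(i)$ use $0$ in place of $(z_l)_+$ and $\|a_l\|$ in place of $u_l$;
- the final step uses $A+P$ in place of $H$.

The states of this plant depend only on the inputs, the parameters of the blocks before $i$, the vectors $w_l$ with $l<j(i)$, the position $\sigma_i$, and one number $v_i^\top\tilde b^{\,i}$ per experiment.

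Call this reference run *good* if, for each $i$, every experiment of epoch $i$ satisfies

$$\text{(a) }y_i\le0,\qquad\text{(b) }\|\tilde b^{\,i'}\|\le\gamma/2\ \text{ for }i'>i,\qquad\text{(c) }c_l\le1/4\ \text{ for }l\ge j(i).$$

*Step 2: the reference run is good with probability at least $3/4$.* The inputs of epoch $i$ are independent of $\sigma_{i'}$ for $i'>i$. In each experiment, at most $16\varrho^2/\gamma^2$ clipped vectors have norm above $\gamma/2$. Hence (b) fails somewhere with probability at most $16QT\varrho^2/(\gamma^2B)\le1/8$.

The same inputs are independent of $w_l$ for $l\ge j(i)$. Hence (c) fails somewhere with probability at most $2QMe^{-c_0p}$.

For (a), condition on all parameters except $v_i$. The earlier epochs do not depend on $v_i$, and epoch $i$ makes $S$ adaptive linear measurements of it. Orthonormalize the measured vectors successively, adding a new direction whenever one lies in the span of the previous ones. Given the inner products observed so far, the remaining component of $v_i$ is rotationally invariant in the orthogonal complement.

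By induction, the projection of $v_i$ onto the resulting $S$-dimensional space has the same norm, in law, as its first $S$ coordinates. That norm has mean at most $\sqrt{S/s}\le1/4$. If it is at most $1/2$, then (a) holds throughout the epoch. Hence (a) fails somewhere with probability at most $2Te^{-c_0s}$.

Since $T\le QM\le(n+m)(L/\varepsilon)^6$, the condition on $n$ in (8) makes the last two probabilities sum to at most $1/8$.

*Step 3: a good reference run is the true run.* Apply the inputs of an experiment of epoch $i$ to the true plant. By (c), $z_l\le-\|a_l\|/4$ for $l\ge j(i)$. So $(z_l)_+=0$ and $u_l=\|a_l\|$, as in the modified plant.

By (a), $\tilde P\le i\gamma+\Gamma_{j(i)}$ after block $i$. The later keys preserve this inequality and set $P=\tilde P$. By (b), every later block $i'$ satisfies

$$y_{i'}+i'\gamma+\Gamma_{j(i')}\ge i\gamma+\Gamma_{j(i)},$$

so it leaves $\tilde P$ unchanged. Likewise, $h_{T+1}\ge P$ at the final step. The two plants thus produce identical states. By induction over the time steps of all experiments, the method behaves identically on both.

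In the last experiment, (c) gives $z_M\le0$. By Lemma 2, the returned sequence is not $(\delta,\varepsilon)$-stationary. The success probability, averaged over the seed and the hidden parameters, is therefore at most $1/4$. The same bound then holds for some value of the hidden parameters. □

## V. Example

The following example, worked by hand, shows why Theorem 1 cannot be obtained by multiplying generalized Jacobians. Let $n=N=2$ and $m=1$. Let $\mathcal Z\subset\mathbb R^2$ consist of the horizontal axis and the points $(i2^{-j},2^{-j})$ with $i\in\mathbb Z$, $j\in\mathbb N$. Consider

$$f_0(\xi,\nu)=\mathrm{col}(\nu,0),\qquad f_1(\xi,\nu)=\mathrm{col}\big([1\ \ 0]\,\xi+2\operatorname{dist}(\xi,\mathcal Z),\ 0\big),$$

with $W_0=W_1=0$, $W_2=I$, $R_0=R_1=1$ and $\xi_2^\diamond=\mathrm{col}(1,0)$. Then $\Phi=(\nu_0-1)^2+\nu_0^2+\nu_1^2$.

The map $f_1$ is nondifferentiable at every reachable state. Since isolated points of $\mathcal Z$ accumulate at each such state, the generalized Jacobian of $f_1$ there contains the zero matrix. The formal chain rule would thus accept $\nu=0$ as stationary, although $\nabla\Phi(0)=\mathrm{col}(-2,0)$.

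The data of Algorithm 1 involve only reachable states and are exactly linear here. Since $V$ has rank two almost surely, $\tilde g$ tends to $\nabla\Phi(\bar\nu)$ as $\lambda\to0$.

## VI. Conclusions

We have shown that, with exact state measurements and known Lipschitz bounds, data-driven optimal tracking requires neither smooth dynamics nor quadratically many experiments per iteration. The resulting bound replaces the number $Nm$ of decision variables by $n+m$, and it is optimal up to an absolute constant in the range (8). The exact complexity outside that range, and the measurement precision needed to attain (7), are not settled here.
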